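# Conditionally Valid LLM Prediction Sets with Sharp Size Certificates via Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional conformal methods keep their coverage when their quantile model is wrong, but their known efficiency guarantees need that model to be nearly right. We show that this assumption can be dropped once the score is measured in units of set size. For every distribution, quantile regression at miscoverage $\alpha$ is at most $\alpha/(\alpha-\alpha')$ times as large as the *smallest* rule in its class that is conditionally valid at miscoverage $\alpha'<\alpha$. This factor is tight, and finding a rule in the class with any better factor is NP-hard. When candidates are drawn by repeated sampling, the factor is $1$, at the same $\alpha$, against every rule in the class that is valid prompt by prompt. We also introduce *Conditional Budget Control* (CBC), a convex procedure with exact finite-sample conditional coverage that inherits these bounds. Its calibration sample size is optimal up to logarithmic factors.

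## 1 Introduction

One way to control hallucinations of a large language model (LLM) is to return several sampled answers and certify that one is correct [1, 2]. The certificate should hold for hard groups of prompts as well as on average, and the list should be short.

Gibbs, Cherian and Candès [3] meet the first requirement. Their augmented quantile regression has finite-sample coverage under every nonnegative reweighting in a linear class. Ye, Pan and Li [4] apply it to LLM sampling as Conditional Factuality Control (CFC) and take up the second requirement. They prove that CFC is asymptotically no larger than marginal conformal prediction, given four conditions on the score distributions and uniform convergence to the true conditional quantile.

*Motivation.* A few features will rarely describe the true quantile of an LLM's success score. Moreover, quantile regression minimizes pinball loss, whereas the user wants to minimize size subject to coverage. We ask how much larger than necessary its sets can be when nothing is assumed about the model.

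Our results are as follows.

- **A sharp size guarantee.** In size units, quantile regression is within a factor $\alpha/(\alpha-\alpha')$ of the best conditionally valid rule in its class. For example, its 90% sets are on average at most twice as large as the best 95% sets. Under repeated sampling it is no larger than any promptwise valid rule in its class (Theorem 4.3).
- **A conformal procedure that inherits it.** CBC has exact conditional coverage under exchangeability and satisfies finite-sample versions of these bounds (Theorems 4.1 and 4.4). The link is a multiplicative stability theorem that holds for every data set (Theorem 4.2).
- **Matching lower bounds.** Unless P = NP, no polynomial-time algorithm returning a rule in the class has a better factor (Theorem 5.1). With $d$ features, order $d/\alpha$ calibration prompts are necessary (Proposition 5.2).

## 2 Related Work

**Conformal prediction for LLMs.** Quach et al. [1] calibrate sampling and filtering rules. Shahrokhi et al. [2] use the number of draws until a correct answer as the score, with an extra value for abstention, and note that [3] can be applied to it. We adopt their choice of units. CFC [4] regresses the verifier score instead.

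**Conditional coverage and size.** The coverage of linear quantile regression is studied in [3, 5, 6]. Efficiency analyses such as [4, 7] compare with the true conditional quantile under distributional assumptions. Kiyani, Pappas and Hassani [8] minimize length under conditional constraints by a minimax method, with length optimality proved in the infinite-sample regime. Gao et al. [9] obtain volume optimality for structured sets, and their conditional result uses an accurate estimate of the conditional distribution. We know of no earlier bound comparing misspecified quantile regression with the smallest conditionally valid rule.

**Bicriteria optimization.** The closest mathematical precedent is due to Xie and Ahmed [10]. They obtain the same ratio for covering problems with one chance constraint, by solving a convex relaxation and scaling up its solution. We show that quantile regression attains the ratio without scaling, for a whole class of constraints, and that improving it is NP-hard. Our comparison inequality follows the pattern of smoothness arguments for the price of anarchy [11]. The comparison with marginal calibration rests on the known link between pinball loss and expected shortfall [12, 13].

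## 3 Preliminaries

### 3.1 Conformal Factuality in Size Units

Each input $X$ has nested outputs indexed by a *budget* $t\ge0$. The *success score* $S\in[0,\Lambda]$, where $\Lambda>1$, is the least budget whose output is correct. A budget of at least $\Lambda$ means abstention, which counts as correct. There are two main examples.

**Ranking.** Here $X$ consists of a prompt, $M$ candidates and their verifier scores, and $\Lambda=M+1$. Budget $t<\Lambda$ returns the $\lfloor t\rfloor$ best-scored candidates. Thus $S$ is the rank of the first correct candidate, or $\Lambda$ if there is none.

**Resampling.** Here $X$ is the prompt. Independent candidates arrive at the times of a unit-rate Poisson process, and each is correct with unknown probability $p(X)$. Budget $t<\Lambda$ returns those that arrive by time $t$, which is $t$ candidates on average. Hence
$$\mathbb P(S\ge t\mid X)\le e^{-p(X)t}.\tag{3.1}$$

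A *rule* is a budget function $q\ge0$, and its *size* is $\mathbb E\,q(X)$.

### 3.2 From Conditional Coverage to Optimal Size

Fix a convex cone $\mathcal Q$ of nonnegative integrable functions that contains the constant $1$ and spans a space of dimension at most $d$. The class in [3, 4] consists of all nonnegative functions $\Phi(\cdot)^\top\beta$. Another example is the set of nonnegative combinations of $1$ and indicators of overlapping groups. In the ranking model, any verifier-threshold rule can be placed in $\mathcal Q$ by using its number of accepted candidates as a feature.

A rule $q$ is *$u$-valid under $P$* if
$$\mathbb E_P\big[f(X)\,\mathbf 1\{S>q(X)\}\big]\le u\,\mathbb E_P f(X)\qquad\text{for all }f\in\mathcal Q.$$
Our main benchmark is
$$\mathrm{OPT}_P(u)=\inf\{\mathbb E_P\,q(X): q\in\mathcal Q\text{ is }u\text{-valid under }P\}.$$
It is at most $\Lambda$, because the constant $\Lambda$ never misses. We also write $K(u)$ for the $(1-u)$-quantile of $S$. This is the least constant budget with marginal miscoverage at most $u$, as in the Top-$K$ baseline of [4].

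## 4 Method

Let $(X_i,S_i)_{i\le N}$ be the calibration data, with $N\ge1$. The test pair has index $n=N+1$, and $P_n$ is the empirical law of all $n$ pairs. All proofs are in Appendix B.

### 4.1 CBC: Conditional Budget Control

Fix $0<\gamma<\alpha<1$ and put $D=\ln(2\Lambda+2)$. Define
$$h(t)=\alpha-\gamma\Big(1-\frac{\ln(1+t)}{D}\Big)_+,\qquad \ell(t,s)=(s-t)_++\int_0^t h(v)\,dv.\tag{4.1}$$
For $\gamma=0$, this is the pinball loss at level $1-\alpha$, up to a term that does not depend on $t$. For $\gamma>0$, the nominal miscoverage $h$ rises slowly from $\alpha-\gamma$ to $\alpha$ as the budget grows.

**Algorithm 1: CBC Inference**

1. Let $Q\subset\mathbb R^n$ be the closure of $\{(f(X_i))_{i\le n}:f\in\mathcal Q\}$.
2. Find $q'\in Q$ minimizing $\sum_{i\le N}\ell(q'_i,S_i)+\ell(q'_n,\Lambda)$.
3. Return the output with budget $\widehat q=\min\{q'_n,\Lambda\}$.

This is one convex program in at most $d$ dimensions. Imputing the test score follows [3], and the varying level $h$ is the new ingredient. The value $\widehat q$ does not depend on which minimizer is found.

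**Theorem 4.1 (Conditional coverage of CBC).** *If the $n$ pairs are exchangeable, then for every $f\in\mathcal Q$,*
$$\mathbb E\big[f(X_n)\,\mathbf 1\{S_n>\widehat q\}\big]\le\alpha\,\mathbb E f(X_n).$$

### 4.2 A Stability Certificate for Every Data Set

Let $q\in Q$ minimize $\sum_{i\le n}\ell(q_i,S_i)$ with all the true scores, and put $\widetilde q_i=\min\{q_i,\Lambda\}$. Let $\widehat q_j$ be the output of Algorithm 1 when $j$ plays the role of the test index. Define
$$\theta=\frac{35\,d\,D^2}{\gamma\,n}.$$

**Theorem 4.2 (Multiplicative stability).** *For every data set, $\widehat q_j\ge\widetilde q_j$ for all $j$. For every $\varepsilon\in(0,1]$, all but at most $\theta n/\varepsilon$ indices satisfy*
$$\widehat q_j\le(1+\varepsilon)\,\widetilde q_j+\varepsilon.$$

No bound on the features and no density assumption is needed.

**Why the level varies.** The conclusion fails for the plain pinball loss. Take $\alpha<1/2$ and $k\ge2$ groups. The groups share $m$ prompts with score $\Lambda$, and each has $m$ private prompts with score $0$. Let $\mathcal Q$ be generated by $1$ and the group indicators.

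The minimizers have zero intercept and split a total coefficient $\Lambda$ arbitrarily among the groups. Imputing $\Lambda$ at a private prompt moves the whole coefficient to its group. Every prompt therefore receives budget $\Lambda$, however large $m$ is, although $\mathrm{OPT}_{P_n}(0)\le2\Lambda/(k+1)$.

### 4.3 Efficiency Analysis

We first treat ordinary quantile regression. For a law $P$ and $u\in(0,1)$, let $q_u$ be any minimizer over $\mathcal Q$ of $\mathbb E_P[(S-q(X))_++u\,q(X)]$.

**Theorem 4.3 (Efficiency without a model).** *The rule $q_\alpha$ is $\alpha$-valid, and the following hold.*

*(a) For every $P$ and $0\le\alpha'<\alpha$,*
$$\mathbb E\,q_\alpha\le\frac{\alpha}{\alpha-\alpha'}\,\mathrm{OPT}_P(\alpha').$$

*(b) In the resampling model, let $q^\star\in\mathcal Q$ be promptwise valid, meaning that $e^{-p(X)q^\star(X)}\le\alpha$ almost surely. Then*
$$\mathbb E\,q_\alpha\le\mathbb E\,q^\star.$$

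*(c) For every $P$,*
$$\int_0^\alpha\mathbb E\,q_u\,du\le\int_0^\alpha K(u)\,du,\qquad \int_0^1\mathbb E\,q_u\,du=\int_0^1K(u)\,du.$$

Part (b) does not require the true quantile to lie in $\mathcal Q$. It also holds for the positive part of the unconstrained fit over the span of $\mathcal Q$. So does the bound in (a), against competitors $q^\star\in\mathcal Q$ with $\mathbb P(S>q^\star(X)\mid X)\le\alpha'$.

Part (c) compares conditional and marginal calibration when the marginal rule is a constant budget. Conditioning never costs size on average over the levels below $\alpha$. Any saving there is repaid exactly at the levels above $\alpha$.

**Theorem 4.4 (CBC inherits these bounds).** *Assume exchangeability and $\theta\le1$, and put $r=(\Lambda+1)\,\theta\ln(e/\theta)$. Let $T$ be either of the following quantities.*

*(a) For any $\alpha'\ge0$ with $\alpha'+\gamma<\alpha$,*
$$T=\frac{\alpha}{\alpha-\alpha'-\gamma}\;\mathbb E\,\mathrm{OPT}_{P_n}(\alpha').$$

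*(b) For i.i.d. data from the resampling model, $\alpha\le1/e$, $\gamma\le\alpha/6$ and any promptwise valid $q^\star\in\mathcal Q$,*
$$T=\Big(1+\frac{6\gamma}{\alpha}\Big)\mathbb E\,q^\star+\frac{12\,\Lambda\,d\ln n}{\gamma n}.$$

*Then $\mathbb E\,\widehat q\le T+r$. Moreover, for each $\varepsilon\in(0,1]$ there is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E)\ge1-\theta/\varepsilon,\qquad \mathbb E[\widehat q\,\mathbf 1_{\mathcal E}]\le(1+\varepsilon)T+\varepsilon.\tag{4.2}$$
*Finally, if $\widehat q^{(u)}$ denotes CBC at level $u$ with the same $\gamma$, then*
$$\int_\gamma^\alpha\mathbb E\,\widehat q^{(u)}\,du\le\int_0^\alpha K(u)\,du+\alpha r.\tag{4.3}$$

The competitor in (a) is chosen in hindsight, knowing all $n$ scores. In that case the failure probability in (4.2) depends on $\Lambda$ only through $\ln^2(2\Lambda+2)$, and there is no additive term in $\Lambda$. In (b), for fixed $\alpha$ and $\Lambda$, taking $\gamma$ of order $\sqrt{d/n}$ gives excess size $\widetilde O(\sqrt{d/n})$.

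For bounded reweightings, the hindsight benchmark can be replaced by the population one.

**Corollary 4.5.** *Let the data be i.i.d. from $P$, and suppose that $\sup f\le B\,\mathbb E_Pf$ for all $f\in\mathcal Q$. If $\alpha'+2\gamma<\alpha$ and $\theta\le1$, then*
$$\mathbb E\,\widehat q\le\frac{\alpha}{\alpha-\alpha'-2\gamma}\Big(\mathrm{OPT}_P(\alpha')+\Lambda\,(5B/\gamma)^d\,e^{-n\gamma^2/(18B\alpha)}\Big)+r.$$

## 5 Lower Bounds

### 5.1 Two Examples

Fix $0<\alpha'<\alpha<\alpha_1<1$ and put $\rho=1-\alpha'/\alpha_1$. Let $\xi\sim\mathrm{Bernoulli}(\rho)$ be the only feature, and let $\mathcal Q$ be the cone generated by $1$ and $\xi$.

**The factor is tight.** Independently of $\xi$, let $S=\Lambda$ with probability $\alpha_1$, and $S=1$ otherwise. The expected pinball loss is minimized pointwise at $\Lambda$, so $q_\alpha\equiv\Lambda$. The rule $1+\Lambda\xi$ has miscoverage $\alpha'$ under the weight $1$ and zero under the weight $\xi$, so it is $\alpha'$-valid. The ratio of sizes is $\Lambda/(1+\rho\Lambda)$. It tends to $\alpha/(\alpha-\alpha')$ as $\Lambda\to\infty$ and $\alpha_1\downarrow\alpha$.

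**The units matter.** Give each prompt two candidates with verifier scores $0$ and $1/2$, smaller being better. Exactly one is correct, and it is the second with probability $\alpha_1$, independently of $\xi$. Add $M-2$ wrong candidates, with score $1$ if $\xi=1$ and $1/4$ if $\xi=0$.

Regression on the verifier score returns the threshold $1/2$, which accepts at least $(1-\rho)M$ candidates on average. The threshold $\xi/2$ is $\alpha'$-valid and accepts at most two. So no bound independent of $M$ holds in verifier units.

### 5.2 Limits for Other Procedures

**Theorem 5.1 (The factor is optimal in polynomial time).** *Fix rationals $0<\alpha'<\alpha<1$ and a constant $1<c_0<\alpha/(\alpha-\alpha')$. Given a finitely supported $P$, a polyhedral cone $\mathcal Q$ and a number $T$, all with rational data, it is NP-hard to distinguish between:*

1. *$\mathrm{OPT}_P(\alpha')\le T$;*
2. *every $q\in\mathcal Q$ with $\mathbb P(S>q(X))\le\alpha$ has $\mathbb E\,q>c_0T$.*

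On these inputs quantile regression is a linear program. By Theorem 4.3(a), it achieves exactly the best factor available to a polynomial-time algorithm that returns a member of $\mathcal Q$, unless P = NP. The lower bound applies even to algorithms that promise only marginal coverage.

**Proposition 5.2 (Calibration size).** *Let $d\ge2$ and $\alpha\le1/4$, and let $\mathcal Q$ consist of all nonnegative functions on $d$ prompts. There is a law with $S\equiv1$ under which every procedure satisfying the conclusion of Theorem 4.1 for all i.i.d. data abstains with probability at least $\min\{1/4,\ d/(64\alpha N)\}$.*

In this example the benchmark is at most $1$. Hence, for $\gamma$ proportional to $\alpha$ and fixed $\varepsilon$, the failure probability in (4.2) and the remainder $r$ are optimal up to logarithmic factors.

## 6 Conclusion

In size units, quantile regression approximately minimizes size among conditionally valid rules, for every distribution and with a sharp factor. CBC combines this property with exact finite-sample conditional coverage.

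Our competitors belong to $\mathcal Q$ and are charged their full budget, without rounding or capping. Theorem 5.1 does not exclude better factors for randomized rules or rules outside $\mathcal Q$. We have not evaluated CBC empirically.

## Appendix A. Extended Background

Besides elementary convex analysis and Bernstein's inequality, we use three known facts.

**Tail identity [12].** For $\alpha\in(0,1)$,
$$\alpha K(\alpha)+\mathbb E(S-K(\alpha))_+=\int_0^\alpha K(u)\,du.\tag{A.1}$$

**Counting patterns [14, Chapter 4].** As a point ranges over $\mathbb R^d$, a list of $m$ affine inequalities takes at most $\sum_{k\le d}\binom mk\le(m+1)^d$ patterns of truth values.

**Label Cover [15, 16].** An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e=(w,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(w))=\sigma(v)$. For every $\eta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

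## Appendix B. Proof of Results from the Main Paper

### B.1 Proof of Theorem 4.1

Minimizers exist because $Q$ is closed and $\ell(t,s)\ge(\alpha-\gamma)t$. Extend $h$ as a constant to $t<0$, so that the objective is finite and convex on $\mathbb R^n$. If $q$ is a minimizer for scores $s_i$, the optimality condition gives numbers $a_i$ such that
$$\mathbf 1\{s_i>q_i\}\le a_i\le\mathbf 1\{s_i\ge q_i\},\qquad \sum_i(h(q_i)-a_i)(g_i-q_i)\ge0\quad\text{for all }g\in Q.\tag{B.1}$$

Let $(q,a)$ correspond to the true scores. Let $(q',a')$ correspond to scores that agree with them except possibly at $j$, and put $\Delta=q'-q$. Add the two inequalities (B.1), with $g=q'$ in the first and $g=q$ in the second. Wherever the scores agree, $(a'_i-a_i)\Delta_i\le0$. Since $h$ is nondecreasing, we obtain
$$\sum_i|h(q'_i)-h(q_i)|\,|\Delta_i|\le(a'_j-a_j)\Delta_j.\tag{B.2}$$

If all the scores agree, the right side is nonpositive, so $h(q'_i)=h(q_i)$ for all $i$. As $h$ is strictly increasing on $[0,2\Lambda+1]$, the fitted values capped at $\Lambda$ are unique. They are therefore equivariant under permutations of the data.

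Now let the changed score be $\Lambda$. If $\Delta_j<0$, then
$$a_j\le\mathbf 1\{S_j\ge q_j\}\le\mathbf 1\{\Lambda>q'_j\}\le a'_j.$$
The right side of (B.2) is again nonpositive, so the capped values coincide. Thus $\widehat q_j\ge\widetilde q_j$ in all cases.

Because $S_j\le\Lambda$, the event $S_j>\widehat q_j$ implies $S_j>q_j$, and hence $a_j=1$. Taking $g_i=q_i+f(X_i)$ in (B.1) gives
$$\sum_jf(X_j)\mathbf 1\{S_j>\widehat q_j\}\le\sum_jf(X_j)a_j\le\sum_jf(X_j)h(q_j)\le\alpha\sum_jf(X_j).$$
Take expectations and use exchangeability. ∎

### B.2 Proof of Theorem 4.2

The first assertion was proved in B.1. For the second, we combine the standard trace bound on rank (see [17]) with random subsampling.

**Lemma B.1.** *Let $U$ be an $m\times m$ real matrix with unit diagonal and $\sum_i\min\{U_{ji}^2,1\}\le A$ for every row $j$. Then $m\le8A\operatorname{rank}U$.*

*Proof.* The diagonal forces $A\ge1$. Keep each index independently with probability $1/(2A)$. Call a kept index $j$ good if the sum of $\min\{U_{ji}^2,1\}$ over kept $i\ne j$ is less than $1$. By Markov's inequality, a kept index is good with probability at least $1/2$. So some outcome has $k\ge m/(4A)$ good indices.

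Their principal submatrix $U'$ has trace $k$, and each of its rows has squared norm below $2$. Therefore
$$k^2=(\operatorname{tr}U')^2\le\operatorname{rank}(U')\,\|U'\|_F^2\le2k\operatorname{rank}U.\qquad∎$$

Call $j$ bad if $\widehat q_j-\widetilde q_j>\varepsilon(1+\widetilde q_j)$. A bad index has $\widetilde q_j=q_j<\Lambda$. For $k\ge0$, let $I_k$ be the set of bad indices with $2^k\le1+q_j<2^{k+1}$. At most $D/\ln2$ of these sets are nonempty.

Fix $j\in I_k$. Let $q'$ be a fit with $S_j$ replaced by $\Lambda$, and put $\Delta=q'-q$. Then $\Delta_j>\varepsilon2^k$. The vector $v^{(j)}=\Delta/\Delta_j$ has $j$th entry $1$, and (B.2) gives
$$\sum_i|h(q'_i)-h(q_i)|\,|v^{(j)}_i|\le1.\tag{B.3}$$

Let $i\in I_k$. The segment from $q_i$ to $q'_i$ has length $\Delta_j|v_i^{(j)}|$, so it contains an initial piece of length $\varepsilon2^k\min\{|v^{(j)}_i|,1\}$. Every point $t$ of this piece is nonnegative and satisfies
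$$1+t\le1+q_i+2^k<\min\{3\cdot2^k,\ 2\Lambda+2\}.$$
On the piece, therefore, $h'(t)=\gamma/(D(1+t))\ge\gamma/(3D2^k)$. Integrating,
$$|h(q'_i)-h(q_i)|\ge\frac{\gamma\varepsilon}{3D}\min\{|v^{(j)}_i|,1\}.$$
Substituting into (B.3),
$$\sum_{i\in I_k}\min\{(v^{(j)}_i)^2,1\}\le\frac{3D}{\gamma\varepsilon}.$$

All the vectors $v^{(j)}$ lie in the span of $Q$, so the matrix $(v^{(j)}_i)_{j,i\in I_k}$ has rank at most $d$. Lemma B.1 gives $|I_k|\le24dD/(\gamma\varepsilon)$. Summing over $k$ and using $24/\ln2<35$ completes the proof. ∎

### B.3 Proof of Theorem 4.3

The next lemma allows $\gamma\ge0$. It applies both to a population and to the uniform law on the $n$ indices with the cone $Q$.

**Lemma B.2.** *Let $q$ minimize $\mathbb E\,\ell(q(X),S)$ over a convex cone of nonnegative integrable functions. For every $q^\star$ in the cone and every $c>0$,*
$$c(\alpha-\gamma)\,\mathbb E\,q\le\alpha\,\mathbb E\,q^\star+\mathbb E\big[(cq-q^\star)_+\mathbf 1\{S\ge q\}\big].\tag{B.4}$$

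*Proof.* Put $g=q^\star-cq$. For $0\le t\le1/c$, the function $q+tg$ lies in the cone. The right derivative of $\ell(q+tg,S)$ at $t=0$ is
$$h(q)g-g\mathbf 1\{S>q\}+(-g)_+\mathbf 1\{S=q\}.\tag{B.5}$$
By optimality and dominated convergence, its expectation is nonnegative. It is at most $\alpha q^\star-c(\alpha-\gamma)q+(-g)_+\mathbf 1\{S\ge q\}$. ∎

Now let $\gamma=0$ and $q=q_\alpha$. Using the direction $g=f\in\mathcal Q$ in (B.5) shows that $q$ is $\alpha$-valid.

**Part (a).** Let $q^\star\in\mathcal Q$ be $\alpha'$-valid. Pointwise,
$$(q-q^\star)_+\mathbf 1\{S\ge q\}\le q\,\mathbf 1\{S>q^\star\}.\tag{B.6}$$
The fitted rule $q$ is itself an admissible weight. Validity of $q^\star$ therefore bounds the expectation of (B.6) by $\alpha'\mathbb E\,q$. Now (B.4) with $c=1$ gives $(\alpha-\alpha')\mathbb E\,q\le\alpha\,\mathbb E\,q^\star$.

**Part (b).** Put $L=\ln(1/\alpha)$, $c=1+1/L$ and $b=\alpha/L$, so that $c\alpha-b=\alpha$. We claim that for every $z\ge0$,
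$$(cz-q^\star(X))_+\;\mathbb P(S\ge z\mid X)\le bz.\tag{B.7}$$
Promptwise validity implies $q^\star(X)>0$. Write $t=z/q^\star(X)$ and $y=L(t-1)$. By (3.1), the probability is at most $\alpha^t=\alpha e^{-y}$. Since $y(t-1)\ge0$,
$$L(ct-1)=t+y\le t+ty\le te^y.$$
Thus $(ct-1)_+\,\alpha e^{-y}\le bt$, which is (B.7). Apply it with $z=q(X)$ in (B.4) to get $(c\alpha-b)\mathbb E\,q\le\alpha\,\mathbb E\,q^\star$.

**The unconstrained fit.** If $q$ minimizes over the span, the direction $q^\star-cq$ is still allowed. Where $q<0$, expression (B.5) equals $(\alpha-1)(q^\star-cq)\le0$. Hence (B.4) holds with $q_+$ in place of $q$. The two arguments above then apply, because a bound conditional on $X$ can be integrated against the weight $q_+$.

**Part (c).** The function $J(u)=\inf_{q\in\mathcal Q}\mathbb E[(S-q)_++uq]$ is concave, and $\mathbb E\,q_u$ is a supergradient at $u$. Also $0\le J(u)\le u\Lambda$. Hence $\int_0^\alpha\mathbb E\,q_u\,du=J(\alpha)$. Comparing with the constant $K(\alpha)$ and using (A.1) proves the inequality.

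Finally, $u\,\mathbb ES\le J(u)\le\mathbb ES$. So $J(u)$ tends to $\mathbb ES=\int_0^1K(u)\,du$ as $u\uparrow1$. ∎

### B.4 Proof of Theorem 4.4

By exchangeability and Theorem 4.2, the event $\mathcal E=\{\widehat q\le(1+\varepsilon)\widetilde q_n+\varepsilon\}$ has probability at least $1-\theta/\varepsilon$. Put
$$R=\min\Big\{1,\frac{\widehat q-\widetilde q_n}{1+\widetilde q_n}\Big\}.$$
Then $\widehat q-\widetilde q_n\le(\Lambda+1)R$, and $\mathbb ER\le\int_0^1\min\{1,\theta/\varepsilon\}\,d\varepsilon=\theta\ln(e/\theta)$. Writing $P_n$ also for averages over the indices, we have
$$\mathbb E\,\widehat q\le\mathbb E\,\widetilde q_n+r,\qquad \mathbb E\,\widetilde q_n=\mathbb E\,P_n\widetilde q,\qquad P_n\widetilde q\le P_nq.\tag{B.8}$$
So the bound $\mathbb E\,\widehat q\le T+r$ and (4.2) both follow once $\mathbb E\,P_n\widetilde q\le T$.

**Part (a).** Let $q^\star\in\mathcal Q$ be $\alpha'$-valid under $P_n$. By continuity, its validity inequality holds for every weight in $Q$, including $q$. Inequalities (B.4) and (B.6) give
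$$(\alpha-\alpha'-\gamma)P_nq\le\alpha P_nq^\star.$$
Take the infimum over $q^\star$, and then expectations.

**Part (b).** Use $c$ and $b$ from B.3. Since $\alpha\le1/e$, we have $c\le2$ and $b\le\alpha$. Condition on $X_1,\dots,X_n$. For $z\in[0,\Lambda]$, put
$$W_i(z)=(cz-q^\star(X_i))_+\mathbf 1\{S_i\ge z\}\in[0,2\Lambda].$$
These variables are independent across $i$, and $\mathbb EW_i(z)\le bz$ by (B.7).

Let $\eta=\gamma/\alpha$ and $\lambda=\eta/(2\Lambda)$. Convexity and $e^\eta-1\le\eta(1+\eta)$ give
$$\mathbb E\,e^{\lambda W_i(z)}\le e^{\lambda(1+\eta)bz}\le e^{\lambda(b+\gamma)z}.$$

Let $Z$ be the set of vectors obtained from $Q$ by capping each coordinate at $\Lambda$ and rounding down to a multiple of $\Lambda/n$. Each such vector is determined by the $n^2$ inequalities $g_i\ge k\Lambda/n$, for $1\le i,k\le n$. Hence $|Z|\le(n^2+1)^d$. Define
$$G=\max_{z\in Z}\sum_i\big(W_i(z_i)-(b+\gamma)z_i\big).$$
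Then $\mathbb E\,e^{\lambda G}\le|Z|$, so Jensen's inequality gives
$$\mathbb EG\le\frac{2\Lambda\alpha}{\gamma}\,d\ln(n^2+1).$$

Let $z\in Z$ be the rounding of the fit $q$. We have $z_i\le q_i$. If $S_i\ge q_i$, then $q_i\le\Lambda$, and so $q_i\le z_i+\Lambda/n$. Therefore
$$P_n\big[(cq-q^\star)_+\mathbf 1\{S\ge q\}\big]\le(b+\gamma)P_nq+\frac{G+2\Lambda}{n}.$$
Since $c(\alpha-\gamma)-b-\gamma\ge\alpha-3\gamma$, inequality (B.4) yields
$$(\alpha-3\gamma)P_nq\le\alpha P_nq^\star+\frac{G+2\Lambda}{n}.$$

Take expectations and use $\alpha/(\alpha-3\gamma)\le1+6\gamma/\alpha\le2$. For $n\ge2$, the resulting additive term is at most
$$\frac{4\Lambda}{\gamma n}\Big(d\ln(n^2+1)+\frac16\Big)\le\frac{12\Lambda d\ln n}{\gamma n}.$$

**Inequality (4.3).** Let $J_n(u)$ be the minimum over $Q$ of the average loss at level $u\in(\gamma,1)$, attained at $q^{(u)}$. The loss $\ell(t,s)$ is affine in $u$ with slope $t$, and it lies between $0$ and $(s-t)_++ut$. Thus $J_n$ is nonnegative and concave, with supergradient $P_nq^{(u)}$. It follows that
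$$\int_\gamma^\alpha P_nq^{(u)}\,du\le J_n(\alpha)\le P_n(S-K(\alpha))_++\alpha K(\alpha).$$
Take expectations and apply (A.1) and (B.8), noting that $r$ does not depend on the level. ∎

### B.5 Proof of Corollary 4.5

Let $q^\star\in\mathcal Q$ be $\alpha'$-valid under $P$, and put $H=\mathbf 1\{S>q^\star(X)\}-\alpha'-\gamma$. The set $\{f\in\mathcal Q:\mathbb Ef=1\}$ lies in a sup-norm ball of radius $B$ in dimension at most $d$. By the usual volume bound, it has a $\gamma/2$-net of size at most $(5B/\gamma)^d$.

For $f$ in the net, $fH$ has mean at most $-\gamma$, second moment at most $2B\alpha$, and range of length at most $B$. Bernstein's inequality gives
$$\mathbb P\big(P_n[fH]>-\gamma/2\big)\le\exp\Big(-\frac{n\gamma^2/4}{4B\alpha+B\gamma/3}\Big)\le e^{-n\gamma^2/(18B\alpha)}.$$

If none of these events occurs, then $|H|\le1$ implies $P_n[fH]\le0$ for all $f\in\mathcal Q$. In that case $\mathrm{OPT}_{P_n}(\alpha'+\gamma)\le P_nq^\star$. Otherwise this benchmark is at most $\Lambda$. Apply Theorem 4.4(a) with $\alpha'+\gamma$ in place of $\alpha'$, and take the infimum over $q^\star$. ∎

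### B.6 Proof of Theorem 5.1

We reduce from Label Cover, imposing the edge constraints as linear equations in the spirit of [18].

**Parameters.** Choose a rational $\alpha_1\in(\alpha,1)$, a number $\zeta\in(0,1)$ and an integer $\Lambda\ge2$ such that, with $\rho=1-\alpha'/\alpha_1$ and $T=1+\rho\Lambda$,
$$(1-\zeta)\Lambda\ge c_0T.$$
This is possible because $c_0<\alpha/(\alpha-\alpha')$. Next choose $\tau>0$ with
$$\alpha_1\Big(1-\tau-\frac{\tau}{\rho\zeta^2}\Big)>\alpha,\tag{B.9}$$
and take a Label Cover instance with soundness $\eta=\tau^2$.

**Construction.** A prompt is $X=(w,\xi)$. Here $w$ is the left endpoint of a uniformly random edge, and $\xi\in\{0,1\}^\Sigma$ is independent of $w$ with i.i.d. $\mathrm{Bernoulli}(\rho)$ coordinates. Independently of $X$, let $S=\Lambda$ with probability $\alpha_1$, and $S=1$ otherwise.

The class $\mathcal Q$ consists of the functions
$$q(w,\xi)=\beta_0+\sum_{i\in\Sigma}\beta_{w,i}\,\xi_i.$$
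We require $\beta_0$, all $\beta_{w,i}$, and auxiliary variables $t$ and $\beta_{v,l}$ to be nonnegative, with
$$\sum_i\beta_{w,i}=t\quad\text{for every }w,\qquad \sum_{i:\pi_e(i)=l}\beta_{w,i}=\beta_{v,l}\quad\text{for every }e=(w,v),\ l\in\Sigma'.$$
This is a polyhedral cone containing $1$. The construction has polynomial size because the alphabets are fixed.

**Completeness.** Suppose that $\sigma$ satisfies every edge. Then $q^\star=1+\Lambda\xi_{\sigma(w)}$ lies in $\mathcal Q$ and has mean $T$. It misses exactly when $S=\Lambda$ and $\xi_{\sigma(w)}=0$. Every $f\in\mathcal Q$ is nondecreasing in each coordinate of $\xi$, so
$$\mathbb E\big[f\,\mathbf 1\{S>q^\star\}\big]\le\alpha_1(1-\rho)\,\mathbb Ef=\alpha'\,\mathbb Ef.$$
Thus $\mathrm{OPT}_P(\alpha')\le T$.

**Soundness.** Suppose that no labeling satisfies more than a $\tau^2$ fraction of the edges. Let $q\in\mathcal Q$ have mean $\beta_0+\rho t\le(1-\zeta)\Lambda$. Call $w$ heavy if $\beta_{w,i}>\tau t$ for some $i$.

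We first show that $\mathbb P(w\text{ is heavy})\le\tau$. This is clear if $t=0$. Otherwise, label each heavy $w$ by such an $i$, and give each right vertex $v$ the label $l$ with probability $\beta_{v,l}/t$. Since $\beta_{v,\pi_e(i)}\ge\beta_{w,i}$, each edge at a heavy vertex is satisfied with probability at least $\tau$. Hence $\tau\,\mathbb P(w\text{ is heavy})\le\tau^2$.

Given a vertex $w$ that is not heavy, $q$ has mean $\beta_0+\rho t$ and variance at most
$$\rho\sum_i\beta_{w,i}^2\le\rho\tau t^2\le\tau\Lambda^2/\rho.$$
Chebyshev's inequality gives $\mathbb P(q\ge\Lambda\mid w)\le\tau/(\rho\zeta^2)$. By (B.9),
$$\mathbb P(S>q)\ge\alpha_1\,\mathbb P(q<\Lambda)>\alpha.$$
So every rule in $\mathcal Q$ with marginal miscoverage at most $\alpha$ has mean greater than $(1-\zeta)\Lambda\ge c_0T$. ∎

### B.7 Proof of Proposition 5.2

Give each of the prompts $1,\dots,d-1$ probability $\mu=\min\{1/d,\,1/(16\alpha N)\}$, and give prompt $d$ the remaining mass. Under $P^0$, let $S\equiv1$. For $g<d$, obtain $P^g$ by changing the score at prompt $g$ to $\Lambda$ with probability $4\alpha$.

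Let $\widehat q(g)$ be the procedure's budget at test prompt $g$. Validity under $P^g$ for the weight $\mathbf 1\{X=g\}$ gives
$$4\alpha\,P^g(\widehat q(g)<\Lambda)\le\alpha.$$
The laws of the calibration sample under $P^0$ and $P^g$ differ in total variation by at most $4\alpha\mu N\le1/4$. Hence $P^0(\widehat q(g)<\Lambda)\le1/2$.

The probability of abstention under $P^0$ is therefore at least $(d-1)\mu/2\ge\min\{1/4,\ d/(64\alpha N)\}$. ∎
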